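# A Short Proof of the FLOP Guarantee for Fanning-Out Variants of Generalized Matrix Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized matrix chain is a product whose factors may be structured, transposed, or inverted. López, Karlsson, and Bientinesi showed that such a chain can be compiled with a cost guarantee before its sizes are known. Their model has one code variant per parenthesization and counts the leading-order floating-point operations (FLOPs) of eighteen kernels. In this model, one of the linearly many fanning-out variants always costs less than 16 times as much as the cheapest variant. Their proof compares kernels in pairs and splits into twelve cases. We give a short proof, in the same model, that never compares two kernels. Each matrix receives a weight that is independent of the variant. Two inequalities relate weights to kernel costs, and the theorem follows by adding them up. One further inequality makes the sum telescope and lowers the factor from 16 to 8.

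## I. Introduction

A linear algebra compiler often has to choose how to evaluate a product before it knows the sizes of the factors, and the choice matters. For example, let $L_1, L_2$ be lower-triangular of order $s$ and let $G$ be of size $s\times r$. Then $(L_1L_2)G$ costs $s^3/3+s^2r$ FLOPs, while $L_1(L_2G)$ costs $2s^2r$. The first is cheaper when $r>s/3$, but it is worse by an unbounded factor when $s$ grows and $r$ stays fixed.

López, Karlsson, and Bientinesi [1] address this problem for *Generalized Matrix Chains* (GMCs) by generating a few variants and choosing among them at run-time. Their main theorem concerns the *fanning-out* variants, of which a chain of $n$ matrices has at most $n+1$. Under their FLOP model, restated in Section III, these variants always include one whose cost is within a factor of 16 of the cheapest variant.

The proof in [1] matches each kernel call of a fanning-out variant with a call of an optimal variant. The two calls may use different kernels and may invert different operands, so comparing them takes four cases, which expand to twelve [1, Appendix A]. The last call of a variant needs an analogous analysis, whose details are omitted there. The constant is then obtained by going through all pairs of kernels.

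We avoid these comparisons by measuring both variants against one quantity. Let $\mu$ be the smallest size in the chain. A matrix weighs $\mu$ times its number of entries, except that an inverted non-triangular input weighs the cube of its order. Every call costs at least $1/3$ of the weight of any matrix it touches. When we fan out from the smallest size, each call costs at most $8/3$ of the weight of a matrix assigned to that call alone.

Within the model of [1], this article contributes the following:

- A short, self-contained proof of the main theorem of [1], with the same constant 16 for all lengths, shapes, and sizes (Theorem 1). The result on smaller sets of variants follows at once (Theorem 2).
- An improvement of the constant to 8, using the same weights (Theorem 3).

*Organization of the paper.* Section II reviews earlier work. Section III states the model. Section IV proves the theorems of [1]. Section V, which is not needed for that proof, halves the constant. Section VI concludes.

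## II. Related Work

For standard chains, whose factors are all general and not inverted, Godbole [2] found an optimal parenthesization by dynamic programming. Hu and Shing [3] developed the correspondence with polygon triangulations that we use below. Le and Gusfield [4] study triangulations under monotone cost functions of the three sizes in a triangle. That setting does not cover GMCs, where the cost also depends on the features of the operands.

Chandra [5] proved that, for a standard chain, fanning out from the smallest size costs less than twice the optimum. López et al. [6] present this proof by way of an intermediate sum, in which each matrix contributes $\mu$ times its number of entries and each multiplication is charged at most twice. We take that sum and that count from them. What we add is the cubic weight for inverted factors, with which a single sum serves for all eighteen kernels.

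Chin [7] and Hu and Shing [8] obtained better approximations for standard chains. Chin's test for when to multiply two neighbors first involves the same combination of three terms as our Lemma 2. The related device of joining each triangle to a fixed vertex is familiar from the work of Sleator, Tarjan, and Thurston [9].

Barthels et al. [10] introduced GMCs and treated the case of known sizes. For symbolic sizes, the only proof of the guarantee that we know of is the one in [1]. We use the definitions and kernel costs of that paper, but none of its lemmas.

## III. Chains, Variants, and Costs

### A. Matrix features

Consider a chain $M_1M_2\cdots M_n$ with $n\ge2$. Here $M_j$ denotes the $j$th factor, including any transposition or inversion, and has size $q_{j-1}\times q_j$. Each matrix is general, symmetric, or triangular, and may be known to be invertible, positive-definite, or orthogonal. These features and operators form the *shape* of the chain. An *instance* is a vector $\boldsymbol q=(q_0,\dots,q_n)$ of positive integers compatible with the shape.

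Intermediate results also have features and may carry a pending inversion. We need only one fact about them, which holds for the inputs as well: *a non-square matrix is general and is not inverted.*

### B. Parenthesizations and variants

A parenthesization consists of $n-1$ products of two operands, called *associations*. The code generator of [1] turns it into one *variant* by assigning a kernel to each association. We write $\mathcal A$ for the set of these variants.

Before it assigns a kernel, the generator may rewrite $YZ$ as $(Z^{-1}Y^{-1})^{-1}$ and leave the outer inversion pending. It does so when both operands are inverted, and when an inverted general or symmetric operand meets an orthogonal or non-singular triangular one. Thus *an inversion is propagated only when both operands are square*, and the rewrite does not change whether an operand is triangular. Afterwards at most one operand is inverted, and the kernel is chosen as in Table I.

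Following [3], we draw a convex polygon with vertices $0,\dots,n$. For $i<k$, the *edge* $\{i,k\}$ carries the product $M_{i+1}\cdots M_k$. An edge is either a *side* or a *diagonal* of the polygon. The side $\{j-1,j\}$ carries the input $M_j$, and the side $\{0,n\}$ carries the final result, which is never an operand.

An association is a triangle $a<b<c$, with its operands on $\{a,b\}$ and $\{b,c\}$ and its result on $\{a,c\}$. The triangles of a variant triangulate the polygon. In particular, each side lies in exactly one of them.

For $0\le h\le n$, the *fanning-out variant* $E^h$ evaluates $M_1\cdots M_h$ from the right, evaluates $M_{h+1}\cdots M_n$ from the left, and multiplies the two results if both are present. Its triangles join the vertex $h$ to each of the $n-1$ sides that do not contain $h$. Let $\mathcal E=\{E^0,\dots,E^n\}$.

### C. Cost functions

The cost $T(A,\boldsymbol q)$ of a variant is the sum of the costs of its $n-1$ kernel calls. As in [1], lower-order terms are dropped and transpositions are free. The *total penalty* of a non-empty set $\mathcal Z\subseteq\mathcal A$ is

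$$
P(\mathcal Z)=\sup_{\boldsymbol q}\ \frac{\min_{Z\in\mathcal Z}T(Z,\boldsymbol q)}{\min_{A\in\mathcal A}T(A,\boldsymbol q)}-1 .
$$

Table I expresses the kernel costs of [1, Table I] in terms of the *volume* $v=q_aq_bq_c$ of the association.

**Table I.** The eighteen kernels and their costs.

| Operands, after any rewrite | Kernels | Cost $\phi$ |
|---|---|---|
| Both triangular | TRTRMM, TRTRSV | $\frac13v$, $\frac23v$, or $v$ |
| One triangular, the other neither triangular nor inverted | TRMM, TRSYMM, TRSM, TRSYSV | $v$ |
| Neither is triangular or inverted | GEMM, SYMM, SYSYMM | $2v$ |
| One inverted and non-triangular, the other symmetric or triangular | GESYSV, GETRSV, SYSYSV, SYTRSV, POSYSV, POTRSV | $\frac53v$, $2v$, $\frac73v$, or $\frac83v$ |
| One inverted and non-triangular, of order $s$, the other general | GEGESV, SYGESV, POGESV | $2v+\frac13s^3$ or $2v+\frac23s^3$ |

On a given instance, call an association a *rectangular solve* if one operand is inverted and non-triangular and the other is not square. A non-square operand is general and prevents the propagation of an inversion. Hence the rectangular solves are exactly the calls in the last row whose general operand is not square. The other calls in that row have $s^3=v$. Therefore

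$$
2v+\tfrac13s^3\le\phi\le2v+\tfrac23s^3\qquad\text{for a rectangular solve,}\tag{1}
$$

$$
\tfrac13v\le\phi\le\tfrac83v\qquad\text{for every other association.}\tag{2}
$$

The next section uses nothing about the kernels beyond (1) and (2).

## IV. Theory for Fanning-Out Variants

Fix an instance $\boldsymbol q$ and an index $m$ such that $\mu:=q_m$ is a smallest size. Call a side *heavy* if it carries an input that is inverted and non-triangular. The *weight* of an edge $e=\{i,k\}$ is

$$
w(e)=\begin{cases}q_k^3&\text{if $e$ is a heavy side (so that $q_i=q_k$),}\\ \mu\,q_iq_k&\text{otherwise.}\end{cases}
$$

The weights do not depend on the variant, and $w(e)\ge\mu q_iq_k$ for every edge. We begin by relating them to the cost of a single call.

**Lemma 1.** *Consider an association of cost $\phi$ in any variant, and let $e$ be an edge of its triangle.*

*(a) We have $w(e)\le3\phi$.*

*(b) If $e$ is a side and the vertex opposite $e$ is $m$, then $\phi\le\frac83w(e)$.*

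*Proof.* (a) If $e$ is not heavy, then $w(e)\le v$, because $\mu$ is at most the size at the opposite vertex. If $e$ is heavy and the other operand is square, then the three sizes agree and $w(e)=v$. In both cases we are done, since $v\le3\phi$ by (1) and (2). Otherwise the association is a rectangular solve with $s^3=w(e)$, and (1) gives $s^3\le3\phi$.

(b) Writing $e=\{i,k\}$, we have $v=\mu q_iq_k\le w(e)$. By (1) and (2), it remains to show that $s^3\le w(e)$ for a rectangular solve. If the inverted operand lies on $e$, then it is an input, so $e$ is heavy and $s^3=w(e)$. If it lies on one of the two edges at $m$, then $s=\mu$ and $s^3\le v\le w(e)$. □

Adding up these inequalities gives the main theorem of [1], together with the per-instance bound behind it [1, Theorem 1 and Lemma 2].

**Theorem 1.** *In the model of Section III, for every shape, every instance $\boldsymbol q$, every index $m$ with $q_m=\min_iq_i$, and every $A\in\mathcal A$,*

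$$
T(E^m,\boldsymbol q)<16\,T(A,\boldsymbol q).
$$

*Consequently, $P(\mathcal E)\le15$.*

*Proof.* Let $B$ be the set of the $n-1$ sides that do not contain $m$, and let $W=\sum_{e\in B}w(e)$. The triangles of $E^m$ join $m$ to the sides in $B$, so Lemma 1(b) gives

$$
T(E^m,\boldsymbol q)\le\tfrac83W.\tag{3}
$$

Each side in $B$ lies in one triangle of $A$. No triangle contains three of them, since a triangle made of three sides is the whole polygon and so contains $m$. Lemma 1(a) thus gives $W\le2\cdot3\,T(A,\boldsymbol q)$. This inequality is strict, because the $n-1$ triangles cannot each contain two of the $n-1$ sides in $B$. Combining it with (3) proves the claim. □

Suppose that no input is inverted and that all calls cost between $\beta_-v$ and $\beta_+v$. Then the same argument gives the factor $2\beta_+/\beta_-$. This recovers the two special cases noted in [1]: the factor is 2 when only GEMM occurs, and 4 when only GEMM and TRMM occur.

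The smaller sets of variants in [1, Theorem 2] need no further estimates. Partition $\{0,\dots,n\}$ into classes by joining $j-1$ and $j$ whenever the shape forces $M_j$ to be square.

**Theorem 2.** *In the model of Section III, let $\mathcal E_{\rm s}\subseteq\mathcal E$ contain $E^h$ for one index $h$ from each class. Then $P(\mathcal E_{\rm s})\le15$.*

*Proof.* On any instance, the sizes are constant on each class. Hence one of the chosen indices has the smallest size, and Theorem 1 applies to it. □

## V. Tightening the Bound

The proof of Theorem 1 loses a factor of two when a triangle is charged for two sides. However, only calls with two triangular operands cost less than their volume, and such a call has three edges of equal weight. It can therefore pay for one edge and pass the charge for the second on to the third. The next lemma makes this precise, with the weights of Section IV.

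**Lemma 2.** *Let $e,f,g$ be the edges, in any order, of an association of cost $\phi$. Then*

$$
w(e)+w(f)\le w(g)+3\phi .
$$

*Proof.* If both operands are triangular, then the three sizes agree and no edge is heavy. Thus $w(f)=w(g)$, and Lemma 1(a) applies.

In a rectangular solve, only the edge of the inverted operand can be heavy, so $w(e)+w(f)\le2v+s^3\le3\phi$ by (1).

In any other association, $\phi\ge v$ by Table I, and every edge weighs at most $v$, as shown in the proof of Lemma 1(a). □

**Theorem 3.** *Under the hypotheses of Theorem 1, $T(E^m,\boldsymbol q)\le8\,T(A,\boldsymbol q)$. Consequently, $P(\mathcal E)\le7$ and $P(\mathcal E_{\rm s})\le7$.*

*Proof.* Let $r$ and $r'$ be the two sides at $m$, named so that $w(r)\le w(r')$. The triangles of $A$, joined along shared diagonals, form a tree. Root this tree at the triangle containing $r$. Apply Lemma 2 to each triangle, taking for $g$ the edge shared with its parent, and $g=r$ at the root.

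Now add these inequalities. Each diagonal of $A$ appears once on the left and once on the right, and cancels. The side $r$ appears once on the right, and every other side appears once on the left. Hence

$$
W+w(r')\le w(r)+3\,T(A,\boldsymbol q),
$$

so $W\le3\,T(A,\boldsymbol q)$. Together with (3), this proves the first claim. The bounds on the penalties follow as in Theorems 1 and 2. □

## VI. Conclusions

We reproved the guarantee of López, Karlsson, and Bientinesi for fanning-out variants by comparing every variant with a single sum of weights. No kernel is compared with another, and the last association needs no separate treatment, since its result is just another side of the polygon. The constant is the product $16=\frac83\cdot3\cdot2$, and telescoping removes the last factor. The argument also shows that the optimal cost always lies between $W/3$ and $8W/3$.

Like the theorem in [1], these results concern leading-order FLOP counts and do not bound execution time. We have not determined whether 8 is the best possible constant.
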